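# Safer Actions under Ambiguity: Exact Tests and the Maximal Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pease and Whitmeyer give a test on payoffs that identifies when an expected-utility maximizer's preference for one action over another survives every increase in risk aversion. We determine exactly how far their theorem extends. Our decision-maker applies a fixed monotone, normalized aggregator to her state-contingent utility, and compares bounded measurable actions, neither of which dominates the other. Their test is valid for her if and only if the aggregator is a Choquet integral whose capacity has no Ellsberg reversal. A three-state version of the test is valid if and only if the aggregator is a Choquet integral. We also find the exact tests for the class of all maxmin preferences and the class of all invariant biseparable preferences.

***Keywords:*** Risk Aversion; Ambiguity; Choquet Integral; Single-Crossing

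***JEL Classifications:*** D81

## 1 Introduction

An analyst often knows what each action pays in each state, but not how the decision-maker (DM) weighs the states. Pease and Whitmeyer (2023), henceforth PW, show that payoffs alone can reveal the effect of risk aversion. They call $a$ *safer* than $b$ if, whatever the DM's belief, making her utility more concave cannot overturn her preference for $a$. Their main theorem reduces safety to a test on pairs of states, and equates it with belief-free forms of single-crossing and stochastic dominance.

That theorem dispenses with knowledge of the DM's belief, but it assumes that she has one and maximizes expected utility. We ask how much of this assumption is needed. Our DM evaluates $a$ by $I(u\circ a)$, where the *aggregator* $I$ is any monotone functional that returns constants unchanged. As she becomes more risk averse, $u$ becomes more concave and $I$ stays fixed. Actions are bounded and measurable, and we compare those that do not dominate each other.

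Theorem 3.1 gives a complete answer. PW's test guarantees safety if and only if $I$ is a Choquet integral whose capacity never displays the reversal of Ellsberg's three-color urn. This class includes every rank-dependent DM, and no other aggregator can be added to it. A slightly stronger test, on triples of states, guarantees safety if and only if $I$ is a Choquet integral. Theorem 3.2 extends all four of PW's equivalent conditions to both classes, and contains their theorem as a special case.

We then ask what survives beyond Choquet integrals. Theorem 4.1 lists the three payoff patterns that are safe for all maxmin DMs. Theorem 4.2 shows that just one remains for all invariant biseparable DMs: no payoff of $b$ may lie strictly between two payoffs of $a$.

**Applications:** PW's rankings of securities, and of actions in monotone problems, hold for every Choquet DM. In contrast, no two mutually undominated securities are ranked for all maxmin investors. PW's rankings of actions in voting and whistleblowing games hold for every invariant biseparable DM.

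### 1.1 Related Work

The closest paper is PW, to whom the safety relation and the two-state test are due. They also go beyond expected utility in three ways. They compare law-invariant preferences with a risk-neutral benchmark, treat Bewley preferences, and vary ambiguity aversion in the smooth model. These extensions do not identify the preferences for which the test is valid. Pease and Whitmeyer (2026) apply the test to auctions, and Curello, Sinander and Whitmeyer (2025) relate comparative risk aversion to the aggregation of single-crossing. Both assume expected utility.

The link between single-crossing and risk aversion is classical (Karlin and Novikoff, 1963; Hammond, 1974; Jewitt, 1987). For known probabilities, Machina (1982), Chew, Karni and Safra (1987), Quiggin (1991) and Schlee (1994) study such comparisons without expected utility. Our Lemma A.1 is this familiar argument, written for capacities.

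Choquet and maxmin expected utility are due to Schmeidler (1989) and Gilboa and Schmeidler (1989). Schmeidler (1986) characterizes the Choquet integral by comonotonic additivity. Ghirardato, Maccheroni and Marinacci (2005) connect constant-linearity with invariance to the normalization of utility, an idea we use to start our induction.

Nearest in spirit to our converse is Whitmeyer (2026), who derives representations from comparative statics. His Theorem 4.2 obtains dual utility for payoff-continuous functionals of distributions from monotone responses to payoff changes with increasing differences. We vary risk aversion instead, and assume neither probabilities nor continuity of the aggregator.

## 2 Model

Let $(\Theta,\Sigma)$ be a measurable space. An *action* is a bounded measurable function $a\colon\Theta\to\mathbb R$, with payoff $a_\theta$ in state $\theta$. This covers PW's continuous actions on a compact metrizable space. For actions $a$ and $b$, put
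$$\mathcal A=\{\theta: a_\theta>b_\theta\},\qquad \mathcal B=\{\theta: a_\theta<b_\theta\}.$$
The remaining states are *ties*. Throughout, a *pair* $(a,b)$ means two actions for which $\mathcal A$ and $\mathcal B$ are both nonempty.

A *utility* is a continuous, strictly increasing $u\colon\mathbb R\to\mathbb R$. Let $\Phi$ be the set of strictly increasing concave functions $\phi\colon\mathbb R\to\mathbb R$, including the affine ones. An *aggregator* is a real functional $I$ on bounded measurable functions such that $x\ge y$ implies $I(x)\ge I(y)$, and $I(c)=c$ for constants $c$.

**Definition 2.1.** Action $a$ is *$I$-safer* than $b$ if, for every utility $u$ and every $\phi\in\Phi$,
$$I(u\circ a)\ge I(u\circ b)\quad\Longrightarrow\quad I(\phi\circ u\circ a)\ge I(\phi\circ u\circ b).\tag{1}$$

PW's relation requires this for every expectation $I=\mathbb E_\mu$. We consider three larger classes.

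- A *capacity* is a monotone $\nu\colon\Sigma\to[0,1]$ with $\nu(\emptyset)=0$ and $\nu(\Theta)=1$. Its *Choquet integral* is $I_\nu(x)=c+\int_c^\infty\nu(x>t)\,dt$, for any $c\le\inf x$. The capacity is *convex* if $\nu(U\cup V)+\nu(U\cap V)\ge\nu(U)+\nu(V)$ for all events $U,V$.
- A *maxmin* aggregator is $I(x)=\inf_{\mu\in M}\mathbb E_\mu x$ for a nonempty set $M$ of probabilities. A *maxmax* aggregator uses the supremum.
- An aggregator is *constant-linear* if $I(rx+c)=rI(x)+c$ for $r>0$ and $c\in\mathbb R$. These aggregators include the previous ones and describe invariant biseparable preferences (Ghirardato, Maccheroni and Marinacci, 2004).

Following the pattern in Ellsberg (1961), we say that $\nu$ has an *Ellsberg reversal* if there are events $U,V,K$, with $K$ disjoint from $U\cup V$, such that
$$\nu(U)>\nu(V)\qquad\text{and}\qquad\nu(U\cup K)<\nu(V\cup K).\tag{2}$$
Otherwise $\nu$ is *reversal-free*. Every nondecreasing distortion of a probability is reversal-free.

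### 2.1 Payoff Tests and Single-Crossing

Three tests forbid the same pattern,
$$a_{\theta'}<b_\omega<a_\theta,\tag{3}$$
on successively larger sets of states.

- **(T2)** Pattern (3) never occurs with $\theta\in\mathcal A$, $\theta'\in\mathcal B$ and $\omega\in\{\theta,\theta'\}$.
- **(T3)** It never occurs with $\theta\in\mathcal A$, $\theta'\in\mathcal B$ and $\omega\in\Theta$.
- **(Gap)** It never occurs with $\theta,\theta',\omega\in\Theta$.

Condition (T2) is PW's test: $b_\theta\le a_{\theta'}$ and $a_\theta\le b_{\theta'}$ for all $(\theta,\theta')\in\mathcal A\times\mathcal B$. Given (T2), only a tie $\omega$ can violate (T3). The two tests therefore agree on pairs without ties.

We call $(a,b)$ a *pooling pair* if $b$ takes finitely many values and $a$ is obtained by replacing two adjacent values with one number strictly between them. Then $a$ is constant on $\mathcal A\cup\mathcal B$, so (T3) holds.

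Finally, let $F_a^\nu(t)=1-\nu(a>t)$ and
$$D_\nu(t)=F^\nu_b(t)-F^\nu_a(t)=\nu(a>t)-\nu(b>t).$$
We say that $F_a^\nu$ *single-crosses* $F_b^\nu$ if there are no $s<t$ with $D_\nu(s)<0<D_\nu(t)$.

## 3 Main Result

**Theorem 3.1.** *For an aggregator $I$, the following are equivalent:*

1. *$I$ is a Choquet integral.*
2. *$a$ is $I$-safer than $b$ for every pair satisfying (T3).*
3. *Implication (1) holds with $u(y)=y$ for every pooling pair and every $\phi\in\Phi$.*

*Moreover, $a$ is $I$-safer than $b$ for every pair satisfying (T2) if and only if $I$ is the Choquet integral of a reversal-free capacity.*

*Proof.* The lemmas cited here are proved in Appendix A.1. Lemmas A.1 and A.2 give $1\Rightarrow2$ and the "if" part of the last assertion. Pooling pairs satisfy (T3), so $2\Rightarrow3$. Lemma A.3 gives $3\Rightarrow1$.

Suppose every pair satisfying (T2) is $I$-safe. Then Property 2 holds, so $I=I_\nu$ for some $\nu$. If $U,V,K$ satisfy (2), take $a=2\cdot\mathbf 1_U+\mathbf 1_K$ and $b=2\cdot\mathbf 1_V+\mathbf 1_K$. By monotonicity of $\nu$, neither of $U,V$ contains the other, so $(a,b)$ is a pair. It satisfies (T2), and
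$$I(u\circ a)-I(u\circ b)=[\nu(U)-\nu(V)]\,[u(2)-u(1)]-[\nu(V\cup K)-\nu(U\cup K)]\,[u(1)-u(0)].$$
Choose $u$ to make this zero. Halving utility increments above $u(1)$ makes it negative, which contradicts (1). ∎

The tests are also necessary for safety once the capacity is allowed to vary.

**Theorem 3.2.** *Let $\mathcal N$ be a family of capacities, and suppose that either*

- *(i) $\mathcal N$ contains all probabilities, its members are reversal-free, and (T) denotes (T2); or*
- *(ii) $\mathcal N$ contains all convex capacities, and (T) denotes (T3).*

*For any pair $(a,b)$, the following are equivalent:*

1. *$a$ is $I_\nu$-safer than $b$ for every $\nu\in\mathcal N$.*
2. *(T) holds.*
3. *$F^\nu_a$ single-crosses $F^\nu_b$ for every $\nu\in\mathcal N$.*
4. *For every $\nu\in\mathcal N$ with $I_\nu(a)\ge I_\nu(b)$, we have $\int_{-\infty}^tF_a^\nu\le\int_{-\infty}^tF_b^\nu$ for all $t$.*

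*Proof.* Lemma A.2 gives $2\Rightarrow3$. Lemma A.1 gives $3\Rightarrow1$ and $3\Rightarrow4$. If Property 2 fails, Lemma A.4 shows that Properties 1 and 4 both fail. ∎

For probabilities, the conclusion of Property 4 is the increasing concave order, which PW express as a first-order comparison followed by a second-order one. Their Theorem 3.1 is thus case (i) with the smallest admissible $\mathcal N$.

Together, the two theorems identify its maximal domain: *a family of aggregators containing all expectations generates PW's relation if and only if every member is a reversal-free Choquet integral.*

### 3.1 Intuition

To see why a third state matters, take Ellsberg's urn with red, black and yellow balls, and let
$$I(x)=\tfrac13x_R+\tfrac23\min\{x_B,x_Y\},\qquad a=(2,0,1),\qquad b=(0,2,1).$$
This pair satisfies (T2), and a DM with linear utility is indifferent. With strictly concave utility she strictly prefers $b$. The tie would cancel from a comparison of expectations, but here it determines the worst case for $b$. Condition (T3) rules out exactly such ties.

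To see why the Choquet form is forced, let $R(x)$ be the difference between $I(x)$ and the Choquet integral that agrees with $I$ on indicators. Suppose $R$ vanishes on actions with fewer values than $x$. We can pool two adjacent values of $x$ at a level that leaves the DM indifferent. Safety then implies that $R$ cannot rise under a concave transformation that fixes the pooled interval.

Flattening the top of $x$ is such a transformation. It leads toward a two-valued action, so $R(x)\ge0$. But $x$ is itself such a transformation of an action whose bottom is nearly flat, so $R(x)\le0$.

## 4 Further Results

### 4.1 Maxmin Preferences

A maxmin aggregator need not be a Choquet integral, so (T3) is not enough. Write $L=\inf a$ and $H=\sup a$. Condition (Gap) says that $b$ takes no value in $(L,H)$. We need two more conditions.

- **(Floor)** $a_\theta=L$ whenever $b_\theta<H$.
- **(Triple)** The vector $(a_\theta,b_\theta)$ takes exactly three values, $(a_1,b_1)$, $(a_2,b_2)$ and $(H,H)$, with $b_1<a_1<a_2<b_2<H$.

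**Theorem 4.1.** *For a pair $(a,b)$, action $a$ is $I$-safer than $b$ for every maxmin aggregator if and only if (Gap), (Floor) or (Triple) holds. If none holds, (1) fails for some $u$, some $\phi$, and a maxmin aggregator with at most two priors, both finitely supported.*

*Proof.* See Appendix A.2. ∎

### 4.2 Invariant Biseparable Preferences

Admitting optimists removes the last two cases.

**Theorem 4.2.** *Let $\mathcal I$ be a family of constant-linear aggregators that contains all maxmin and all maxmax aggregators. For a pair $(a,b)$, action $a$ is $I$-safer than $b$ for every $I\in\mathcal I$ if and only if (Gap) holds.*

*Proof.* See Appendix A.3. ∎

### 4.3 Continuous Actions

Pooling pairs are generally discontinuous. The Choquet form is nevertheless forced on PW's own domain.

**Proposition 4.3.** *Let $\Theta$ be compact and metrizable, and let the aggregator $I$ be defined only on continuous functions. Then $a$ is $I$-safer than $b$ for every continuous pair satisfying (T3) if and only if $I$ is the restriction of a Choquet integral.*

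*Proof.* See Appendix A.4. ∎

## 5 Applications

### 5.1 Monotone Problems

Call a pair *monotone* if the states can be ordered so that both actions are nondecreasing and every state in $\mathcal A$ precedes every state in $\mathcal B$. A lower and a higher action in one of PW's monotone decision problems form such a pair.

**Corollary 5.1.** *Action $a$ is $I$-safer than $b$ for every monotone pair if and only if $I$ is a Choquet integral.*

*Proof.* A monotone pair has $a_\theta\le a_{\theta'}$ on $\mathcal A\times\mathcal B$, so it satisfies (T3). A pooling pair is monotone when states are ordered by $b$. Apply Theorem 3.1. ∎

### 5.2 Securities

A *security* is a function $a$ on $[0,1]$ such that $0\le a_\theta\le\theta$ and both $a_\theta$ and $\theta-a_\theta$ are nondecreasing. Securities are continuous. *Debt* pays $\min\{\theta,d\}$.

**Corollary 5.2.** *Let $(a,b)$ be a pair of securities. If $a$ is debt, it is safer than $b$ for every Choquet aggregator. Whatever $a$ is, it fails to be safer than $b$ for some maxmin aggregator.*

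*Proof.* For debt, $\mathcal A\subseteq\{b<d\}$ and $\mathcal B=\{b>d\}$, so the pair is monotone.

For any pair of securities, $L=0<H$. Since $b$ is continuous, starts at zero and is somewhere positive, (Gap) and (Triple) fail. Any state in $\mathcal A$ violates (Floor). Apply Theorem 4.1. ∎

For example, compare debt with $d=0.36$ to the equity claim $0.64\,\theta$. Let a maxmin investor have two priors: one is certain that $\theta=1/4$, and the other puts equal weight on $0$ and $1$.

| Utility at the relevant payoffs | Value of debt | Value of equity |
|---|---|---|
| $y$ | 0.18 | 0.16 |
| $\sqrt y$ | 0.30 | 0.40 |

Greater risk aversion moves her from debt to equity.

### 5.3 Games

In PW's voting game, voting yes pays $B$ or $G-c$ and voting no pays $B$ or $G$, where $B<G-c<G$. In their whistleblowing game, reporting pays a constant. Both comparisons satisfy (Gap). By Theorem 4.2, contributing is the safer action for every constant-linear aggregator over opponents' play.

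## 6 Discussion

The belief-free comparative statics of risk aversion do not require additive beliefs. Within our model, the ranking of monotone pairs requires exactly a Choquet integral, and PW's full test requires in addition the absence of Ellsberg reversals.

Two features of Definition 2.1, both inherited from PW, delimit these conclusions. The DM's way of weighing states stays fixed when her utility changes. Her initial utility also need not be concave. The necessity proofs for Theorems 4.1 and 4.2 and for the last assertion of Theorem 3.1 use this second freedom, so we do not claim those converses for concave utilities alone. For Theorem 3.2 and the equivalence of Properties 1–3 in Theorem 3.1, linear initial utility suffices.

## A Omitted Proofs

We write $\phi x$ for $\phi\circ x$, $\wedge$ and $\vee$ for minimum and maximum, and $\delta_\theta$ for a point mass. Given $u$, put $\alpha=u\circ a$ and $\beta=u\circ b$. The function $\kappa_t(y)=\frac12\big(y+(y\wedge t)\big)$ belongs to $\Phi$.

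### A.1 Lemmas for Theorems 3.1 and 3.2

**Lemma A.1.** *If $F_a^\nu$ single-crosses $F_b^\nu$, then $a$ is $I_\nu$-safer than $b$, and Property 4 of Theorem 3.2 holds at $\nu$.*

*Proof.* Applying $u$ to both actions preserves single-crossing, so we may take $u(y)=y$. The function $D_\nu$ vanishes outside a bounded interval. By single-crossing, there is a $c$ with $D_\nu\ge0$ on $(-\infty,c)$ and $D_\nu\le0$ on $(c,\infty)$.

Let $\phi$ belong to $\Phi$ or be a truncation $y\mapsto y\wedge t$. Its right derivative $\phi'$ is nonnegative and nonincreasing. Changing variables in the Choquet integral gives
$$I_\nu(\phi a)-I_\nu(\phi b)=\int\phi'D_\nu\ \ge\ \phi'(c)\int D_\nu=\phi'(c)\,[I_\nu(a)-I_\nu(b)].$$
This proves (1). For a truncation, the left side equals $\int_{-\infty}^t(F_b^\nu-F_a^\nu)$, which gives Property 4. ∎

**Lemma A.2.** *$F_a^\nu$ single-crosses $F_b^\nu$ if (T3) holds, or if (T2) holds and $\nu$ is reversal-free.*

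*Proof.* In either case (T2) holds. Suppose $s<t$ and $D_\nu(s)<0<D_\nu(t)$. By monotonicity of $\nu$, there are states with
$$a_{\theta'}\le s<b_{\theta'}\qquad\text{and}\qquad b_\theta\le t<a_\theta.$$
Thus $\theta\in\mathcal A$ and $\theta'\in\mathcal B$. By (T2), $b\le a_{\theta'}\le s$ throughout $\mathcal A$, and $b\ge a_\theta>t$ throughout $\mathcal B$. Hence $K=\{s<b\le t\}$ consists of ties.

Let $U=\{a>t\}$ and $V=\{b>t\}$. Both are disjoint from $K$. Also $V\cup K=\{b>s\}$ and $U\cup K\subseteq\{a>s\}$. The signs of $D_\nu(t)$ and $D_\nu(s)$ now give (2), so $\nu$ has an Ellsberg reversal. Moreover, (2) forces $K\neq\emptyset$, and any $\omega\in K$ satisfies (3). So (T3) fails too. ∎

**Lemma A.3.** *Property 3 of Theorem 3.1 implies that $I=I_\nu$, where $\nu(E)=I(\mathbf 1_E)$.*

*Proof.* The set function $\nu$ is a capacity. Write $J=I_\nu$ and $R=I-J$. We first show that $R(x)=0$ for finite-valued $x$, by induction on the number $n$ of values. The case $n=1$ is the normalization of $I$.

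*Step 1: two values.* Fix an event $E\ne\emptyset,\Theta$. For $y<z$, let $x=y+(z-y)\mathbf 1_E$, and define $r(y,z)\in[0,1]$ by $I(x)=y+r(y,z)(z-y)$.

If $r(y,z)<q<1$, the constant $y+q(z-y)$ pools $x$ and is preferred to it. Given $y'<z'$, apply Property 3 with the affine map sending $(y,z)$ to $(y',z')$. This yields $q\ge r(y',z')$. Hence $r(y',z')\le r(y,z)$, an inequality that is trivial when $r(y,z)=1$. By symmetry $r$ is constant, and so equals $r(0,1)=\nu(E)$. Thus $R(x)=0$.

*Step 2: an inequality for $R$.* Let $n\ge3$, and suppose $R$ vanishes on functions with fewer than $n$ values. Let $x$ take the values $x_1<\dots<x_n$ on events $E_1,\dots,E_n$. For any $y$ taking values $y_1\le\dots\le y_n$ on these events,
$$J(y)=y_1+\sum_{i=2}^n(y_i-y_{i-1})\,\nu(E_i\cup\dots\cup E_n),\tag{4}$$
which is linear in $y$. We claim that
$$R(\phi x)\le R(x)\quad\text{if }\phi\in\Phi\text{ is the identity on some }[x_k,x_{k+1}].\tag{5}$$

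For $m\in[x_k,x_{k+1}]$, let $x^m$ replace both $x_k$ and $x_{k+1}$ with $m$. By induction, $I(x^m)=J(x^m)$ and $I(\phi x^m)=J(\phi x^m)$. Both are continuous and nondecreasing in $m$. There is an $m$ with
$$I(x^m)=I(x)\qquad\text{and}\qquad I(\phi x^m)\ge I(\phi x).\tag{6}$$
Indeed, $x^{x_k}\le x\le x^{x_{k+1}}$, so the intermediate value theorem gives the equality. If $m=x_{k+1}$, the inequality follows from monotonicity. Otherwise, apply Property 3 to $(x^{m'},x)$ for $m'\in(m,x_{k+1})$, and let $m'\downarrow m$.

Since $\phi$ is the identity on the pooled interval, $\phi x^m-\phi x=x^m-x$. By (6) and (4),
$$R(\phi x)\le J(\phi x^m)-J(\phi x)=J(x^m)-J(x)=R(x).$$
This proves (5) for every function with $n$ values.

*Step 3: $R(x)\ge0$.* For $\varepsilon\in(0,1)$, let $\phi_\varepsilon(y)=\min\{y,\ x_2+\varepsilon(y-x_2)\}$. This is the identity on $[x_1,x_2]$. Also $\phi_\varepsilon x\ge x\wedge x_2$, and the latter has two values. By (5) and monotonicity,
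$$R(x)\ge R(\phi_\varepsilon x)\ge J(x\wedge x_2)-J(\phi_\varepsilon x).$$
The right side tends to zero as $\varepsilon\downarrow0$.

*Step 4: $R(x)\le0$.* Put $c=x_{n-1}$ and $z_\varepsilon=\max\{x,\ c+\varepsilon(x-c)\}$. The function $z_\varepsilon$ has $n$ values, of which the top two are $x_{n-1}$ and $x_n$. We have $x=\phi z_\varepsilon$ for $\phi(y)=\min\{y,\ c+(y-c)/\varepsilon\}$, which is the identity on $[x_{n-1},x_n]$. Applying (5) to $z_\varepsilon$ and using $z_\varepsilon\le x\vee c$, we obtain
$$R(x)\le R(z_\varepsilon)\le J(x\vee c)-J(z_\varepsilon).$$
Again the right side tends to zero. This completes the induction.

*Step 5: bounded actions.* For bounded measurable $x$, the function $y=\varepsilon\lfloor x/\varepsilon\rfloor$ has finitely many values, and $y\le x\le y+\varepsilon$. So both $I(x)$ and $J(x)$ lie in $[J(y),J(y)+\varepsilon]$. Let $\varepsilon\downarrow0$. ∎

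**Lemma A.4.** *If (T3) fails, there are a convex capacity $\nu$ and a number $t$ such that*
$$I_\nu(a)=I_\nu(b),\qquad I_\nu(a\wedge t)<I_\nu(b\wedge t),\qquad I_\nu(\kappa_ta)<I_\nu(\kappa_tb).$$
*Here $I_\nu$ is a minimum of at most two finitely supported expectations. If (T2) fails, $\nu$ can be taken to be a probability.*

*Proof.* Suppose first that (T2) fails at $(\theta,\theta')$, which is PW's case. Let $\nu$ be the probability on these two states that equates the means of $a$ and $b$. It gives both states positive weight.

If $b_{\theta'}<a_\theta$, take $t=b_\theta\vee b_{\theta'}$. On these states, truncation lowers $a_\theta$ and leaves $b$ unchanged. If instead $a_{\theta'}<b_\theta$, take $t=b_\theta\wedge b_{\theta'}$. Then $\mathbb E_\nu(a\wedge t)<t=\mathbb E_\nu(b\wedge t)$. In both cases, linearity gives the inequality for $\kappa_t$.

Now suppose (T2) holds and (T3) fails at $(\theta,\theta',\omega)$. Then $\omega$ is a tie, and its payoff $t$ satisfies $b_\theta\le a_{\theta'}<t<a_\theta\le b_{\theta'}$. For $p\in(0,1)$, the capacity
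$$\nu(E)=p\,\mathbf 1\{\theta\in E\}+(1-p)\,\mathbf 1\{\theta',\omega\in E\}$$
is convex, and $I_\nu(x)=px_\theta+(1-p)(x_{\theta'}\wedge x_\omega)$. Thus
$$I_\nu(a)=pa_\theta+(1-p)a_{\theta'},\qquad I_\nu(b)=pb_\theta+(1-p)t.$$
Choose $p$ to equate these. Truncation at $t$ and $\kappa_t$ each lower $a_\theta$ and fix the other three numbers. ∎

### A.2 Theorem 4.1 Proof

**Sufficiency.** Fix $u$ and $\phi$, and suppose $I(\alpha)\ge I(\beta)$.

*Case (Gap).* Let $\ell$ be the affine function that agrees with $\phi$ at $u(L)$ and $u(H)$. If $L=H$, take a supporting line at $u(L)$. In either case $\ell$ has positive slope. Concavity and (Gap) give $\phi\alpha\ge\ell\alpha$ and $\phi\beta\le\ell\beta$. Hence
$$I(\phi\alpha)\ge\ell(I(\alpha))\ge\ell(I(\beta))\ge I(\phi\beta).\tag{7}$$
This argument applies to every constant-linear aggregator.

*Case (Floor).* We may assume $L<H$, since otherwise (Gap) holds. With $\ell$ as above, $\psi=\phi-\ell$ is concave and vanishes at $u(L)$ and $u(H)$. Let $k\ge0$ be a supergradient of $\psi$ at $u(L)$.

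In every state, $\psi(\beta_\theta)\le k(\beta_\theta-\alpha_\theta)$. If $a_\theta=L$, this is the supergradient inequality. Otherwise $b_\theta\ge H\ge a_\theta$, so the left side is nonpositive and the right side is nonnegative. Thus $\phi\beta+k\alpha\le\ell\beta+k\beta$. A maxmin aggregator is superadditive and constant-linear, so
$$I(\phi\beta)+kI(\alpha)\le\ell(I(\beta))+kI(\beta).$$
Therefore $I(\phi\beta)\le\ell(I(\beta))$. Since $\phi\alpha\ge\ell\alpha$ still holds, (7) follows.

*Case (Triple).* Treat the three payoff vectors as states $1,2,3$. We may take $M$ to be a closed subset of the simplex on these states. Suppose $I(\phi\alpha)<I(\phi\beta)$. Let $\rho\in M$ minimize the expectation of $\beta$, and let $\mu\in M$ minimize that of $\phi\alpha$. Then
$$\mathbb E_\rho\alpha\ge\mathbb E_\rho\beta,\qquad \mathbb E_\mu\alpha\ge\mathbb E_\rho\beta,\qquad \mathbb E_\mu\phi\alpha<\mathbb E_\mu\phi\beta.$$
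The pair satisfies (T2), so Theorem 3.2 gives $\mathbb E_\mu\alpha<\mathbb E_\mu\beta$.

Let $\lambda$ be the probability on $\{1,2\}$ under which $\alpha$ and $\beta$ have the same mean, and call that mean $v$. Then $\rho$ is a mixture of $\delta_1,\lambda,\delta_3$, and $\mu$ is a mixture of $\lambda,\delta_2,\delta_3$.

Let $\ell$ now be the increasing affine function through $(v,\mathbb E_\lambda\phi\alpha)$ and $(\alpha_3,\phi(\alpha_3))$, and put $\psi=\phi-\ell$. Jensen's inequality gives $\psi(v)\ge0$, and $\psi(\alpha_3)=\psi(\beta_3)=0$. Since $v<\alpha_2<\beta_2<\alpha_3$, concavity gives $\psi(\alpha_2)\ge0$ and $\psi(\beta_2)\ge0$. Theorem 3.2, applied at $\lambda$, gives $\mathbb E_\lambda\psi\beta\le\mathbb E_\lambda\psi\alpha=0$. It follows that $\psi(\beta_1)\le0$.

The two mixture representations now yield $\mathbb E_\mu\psi\alpha\ge0\ge\mathbb E_\rho\psi\beta$. Consequently,
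$$I(\phi\alpha)=\mathbb E_\mu\phi\alpha\ge\ell(\mathbb E_\mu\alpha)\ge\ell(\mathbb E_\rho\beta)\ge\mathbb E_\rho\phi\beta\ge I(\phi\beta),$$
a contradiction.

**Necessity.** Suppose all three conditions fail. Choose a finite set of states that contains:

- a state in $\mathcal A$ and a state in $\mathcal B$;
- states satisfying (3);
- states $\eta,\eta',\eta''$ with $a_\eta>a_{\eta'}$ and $b_\eta<a_{\eta''}$, which witness the failure of (Floor);
- states realizing four distinct payoff vectors, or all of them if there are fewer.

All three conditions still fail on this set, with $L$ and $H$ recomputed. We may therefore assume that $\Theta$ is finite. Fix $\sigma$ and $\tau$ with $a_\sigma=L$ and $a_\tau=H$.

Suppose, for a contradiction, that $a$ is safer than $b$ for all maxmin aggregators with at most two priors. By Lemma A.4, (T3) holds.

Given $u$, call $v\in(u(L),u(H))$ *attainable* if some probability $\rho$ concentrated on $\{b<H\}$ satisfies $\mathbb E_\rho\beta=v\le\mathbb E_\rho\alpha$.

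*Step 1: if $v$ is attainable, no probability $\mu$ satisfies $\mathbb E_\mu\alpha=v<\mathbb E_\mu\beta$.*

Suppose one does. Mixing in a little of the probability on $\{\sigma,\tau\}$ that gives $\alpha$ mean $v$, we may assume $\mu(\tau)>0$. For $I=\min\{\mathbb E_\mu,\mathbb E_\rho\}$, we have $I(\alpha)=I(\beta)=v$.

Let $t<u(H)$ be the maximum of $\beta$ on the support of $\rho$, and let $\phi(y)=y-\varepsilon(y-t)^+$. For small $\varepsilon>0$,
$$I(\phi\beta)=v>\mathbb E_\mu\phi\alpha\ge I(\phi\alpha),$$
which contradicts safety.

*Step 2: every state $\omega$ with $L<b_\omega<H$ belongs to $\mathcal B$.*

Otherwise $v=\beta_\omega$ is attainable for every $u$, with $\rho=\delta_\omega$. Take any $\theta'\in\mathcal B$.

If $a_{\theta'}<b_\omega$, then (T3) gives $\tau\notin\mathcal A$. The probability on $\{\theta',\tau\}$ that gives $\alpha$ mean $v$ then contradicts Step 1.

If $a_{\theta'}\ge b_\omega$, take the probability $\mu$ on $\{\sigma,\theta'\}$ that gives $\alpha$ mean $v$. It has $\mu(\theta')>0$. Steepening $u$ above $a_{\theta'}$ changes neither $v$ nor $\mu$, and makes $\mathbb E_\mu\beta$ arbitrarily large. This again contradicts Step 1.

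*Step 3: attainable values exist for every $u$.*

Since (Gap) fails, Step 2 shows that $\mathcal B_0=\{\theta'\in\mathcal B:b_{\theta'}<H\}$ is nonempty. Fix $\omega\in\mathcal B_0$. By (T2), $a\le b_\omega<H$ on $\mathcal A$, so $\tau\notin\mathcal A$.

For $(\theta,\theta')\in\mathcal A\times\mathcal B$, let $v(\theta,\theta')$ be the common mean of $\alpha$ and $\beta$ under the probability on $\{\theta,\theta'\}$ that equates their means. Both states receive positive weight. Hence $v(\theta,\theta')$ is attainable whenever $\theta'\in\mathcal B_0$ and $a_\theta\vee a_{\theta'}>L$.

Such $\theta$ and $\theta'$ exist. Since (Floor) fails, some state has $a>L$ and $b<H$. It is not a tie, by Step 2, so it belongs to $\mathcal A\cup\mathcal B_0$.

*Step 4: if $v$ is attainable, no probability $\mu$ satisfies both $\mathbb E_\mu\alpha<v$ and $\mathbb E_\mu\alpha\le\mathbb E_\mu\beta$.*

If one did, mixing in a little $\delta_\omega$ would make both inequalities strict. We could then mix with $\delta_\tau$ until $\alpha$ has mean $v$. Since $\beta_\tau\ge\alpha_\tau>v$, the result would contradict Step 1.

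Applied to point masses, this shows that every state with $a=L$ lies in $\mathcal A$. In particular $\sigma\in\mathcal A$ and $a>L$ on $\mathcal B$. So $v(\theta,\theta')$ is attainable throughout $\mathcal A\times\mathcal B_0$. Applied to the two-point probabilities of Step 3, it then gives, for every $u$,
$$v(\theta,\theta')\le v(\eta,\eta')\quad\text{for all }(\theta,\theta')\in\mathcal A\times\mathcal B_0,\ (\eta,\eta')\in\mathcal A\times\mathcal B.\tag{8}$$

*Step 5: $b$ is constant on $\mathcal B$.*

Suppose $\theta'\in\mathcal B_0$, $\eta'\in\mathcal B$ and $b_{\eta'}>b_{\theta'}$. Steepen $u$ without bound above $a_{\eta'}\vee b_{\theta'}$. Then $v(\sigma,\theta')>u(L)$ stays fixed while $v(\sigma,\eta')\to u(L)$, which contradicts (8). Hence $\mathcal B=\mathcal B_0$, and $b$ is constant on this set.

*Step 6: (Triple) holds.*

By (8) and Step 5, for each $u$ the function $v(\cdot,\cdot)$ takes a single value $v$ on $\mathcal A\times\mathcal B$. Write $z_\theta=(\alpha_\theta,\beta_\theta)$. Every segment joining a point of $\mathcal A$ to a point of $\mathcal B$ has $(v,v)$ in its relative interior. So, for every $u$, the points $z_\theta$ with $\theta\in\mathcal A\cup\mathcal B$ are collinear.

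Their line has positive finite slope, because $a_\sigma<a_\omega$ and $b_\sigma<b_\omega$. By Step 5, all states in $\mathcal B$ therefore share one payoff vector.

Suppose $\eta\in\mathcal A$ has $z_\eta\ne z_\sigma$. Since $a_\eta\ge L$, collinearity gives $b_\eta>b_\sigma$. Step 2 gives $b_\eta\le L$. Steepening $u$ below $b_\eta$ moves $z_\sigma$ vertically and fixes the distinct points $z_\eta$ and $z_\omega$. This destroys collinearity. So all states in $\mathcal A$ also share one payoff vector.

Finally, every tie has payoff $H$, by Steps 2 and 4. The state $\tau$ is a tie, because $a<H$ on $\mathcal A\cup\mathcal B$. Since $b_\sigma<a_\sigma<a_\omega<b_\omega<H$, (Triple) holds. This is the desired contradiction. ∎

### A.3 Theorem 4.2 Proof

Sufficiency is (7). For necessity, suppose (Gap) fails. By Theorem 4.1, we may assume that (Floor) or (Triple) holds.

In either case there are $\theta\in\mathcal A$, $\omega\in\mathcal B$ and $\tau\in\Theta$ with $a_\theta<b_\omega<a_\tau$. This is immediate under (Triple). Under (Floor), choose $\omega$ with $L<b_\omega<H$ and any $\theta\in\mathcal A$. Both states have $b<H$, so $a_\omega=a_\theta=L$. A suitable $\tau$ exists by the definition of $H$.

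Put $v=b_\omega$, and let $\mu$ be the probability on $\{\theta,\tau\}$ with $\mathbb E_\mu a=v$. Let $u$ be the identity up to $a_\tau$, with slope $\varepsilon$ thereafter. Since $b_\theta<a_\theta$, we have $\mathbb E_\mu\beta<\mathbb E_\mu\alpha=v$ for small $\varepsilon>0$. Also $\alpha_\omega<\beta_\omega=v$.

The maxmax aggregator $I(x)=\max\{\mathbb E_\mu x,\ x_\omega\}$ therefore has $I(\alpha)=I(\beta)=v$. But $\kappa_v$ strictly lowers $\alpha_\tau$ and fixes $\beta_\omega$, so $I(\kappa_v\alpha)<v=I(\kappa_v\beta)$. ∎

### A.4 Proposition 4.3 Proof

Sufficiency follows from Theorem 3.1.

For necessity, let $b$ be continuous and let $I(b)<c<\max b$. The pair $(c,b)$ satisfies (T3), so $I(\phi b)\le\phi(c)$ for every $\phi\in\Phi$. Hence $I(\phi b)\le\phi(I(b))$, which also holds by monotonicity when $I(b)=\max b$. Applying this to an increasing affine map and its inverse shows that $I$ is constant-linear. It is therefore 1-Lipschitz in the supremum norm.

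Extend $I$ to bounded Borel functions by
$$I(x)=\inf\{I(y): y\ge x,\ y\text{ continuous}\}.$$
The extension is a constant-linear aggregator. It also satisfies
$$I(y_j)\to I(x)\quad\text{whenever continuous }y_j\text{ decrease pointwise to }x.\tag{9}$$
Indeed, for any continuous $y\ge x$, Dini's theorem shows that $(y_j-y)^+\to0$ uniformly.

We repeat the proof of Lemma A.3, restricting the induction to upper semicontinuous functions with finitely many values. This class is closed under nondecreasing transformations, so it contains every function used in the induction. It also contains $\varepsilon\lfloor x/\varepsilon\rfloor$ for continuous $x$, as Step 5 requires. Step 1 follows from constant-linearity. Only (6) needs a new argument.

Let $x$ be in this class, with values $x_1<\dots<x_n$. For a compatible metric $d$, put
$$y_j(\theta)=x_1+\sum_{i=2}^n(x_i-x_{i-1})\big(1-j\,d(\theta,\{x\ge x_i\})\big)^+.$$
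The functions $y_j$ are continuous and decrease to $x$. At each state they equal $x$ for all large $j$. We may thus assume that every $y_j$ takes the values $x_k$ and $x_{k+1}$.

For $m\in[x_k,x_{k+1}]$, define $g_m$ on $[x_1,x_n]$ by linear interpolation, with $g_m(x_k)=g_m(x_{k+1})=m$ and $g_m(x_i)=x_i$ otherwise. The number $g_m(y)$ is nondecreasing in both $y$ and $m$, is 1-Lipschitz in $m$, and lies between $y$ and $m$. For interior $m$, $(g_my_j,y_j)$ is therefore a continuous pair whose first action is at most $m$ on $\mathcal A$ and at least $m$ on $\mathcal B$. It satisfies (T3).

Since $g_{x_k}y_j\le y_j\le g_{x_{k+1}}y_j$, the argument for (6) gives $m_j$ with
$$I(g_{m_j}y_j)=I(y_j)\qquad\text{and}\qquad I(\phi g_{m_j}y_j)\ge I(\phi y_j).$$
Pass to a subsequence with $m_j\to m$. By the Lipschitz bounds, replacing $m_j$ with $m$ changes the left sides by amounts that tend to zero. Since $g_my_j$ decreases to $x^m$, (9) yields (6). ∎
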